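\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\bx}[1]{\langle #1\rangle}
\newcommand{\rt}{\mathsf{right}}
\newcommand{\dn}{\mathsf{down}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\su}{\mathsf{succ}}
\newcommand{\lk}{\mathsf{link}}

\title{Network Computation and Functional Index Coding Problems with Noncomputable Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network computation problem asks how many values of a function a sink can obtain per use of a noiseless network. A functional index coding problem asks how few bits must be broadcast for every client to obtain the functions it demands. We show that, with coding over arbitrarily long blocks, both optima can be noncomputable real numbers. There is one finite acyclic network with a single sink, independent uniform binary messages and demands of degree at most two over $\F$ whose computing capacity no algorithm can approximate to arbitrary precision. There is also a functional index coding problem with uncoded side information, in which all clients but one are conventional, whose optimal rate is noncomputable. Both results hold for zero error and for vanishing error. Any fixed non-affine Boolean function can replace the product of two bits as the only nonlinear ingredient. If that function occurs just once, alongside parity demands, there is still no algorithm that approximates the optimum of every instance. The proofs show that near-optimal codes must in effect permute the coordinates of a block, and then apply the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick. The case of purely linear demands is left open.
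\end{abstract}

\section{Introduction}

In many networks the destination needs only a function of the data held by the sources. The basic model for this situation consists of an acyclic network of error-free links, independent messages and one sink \cite{Appu}. Its figure of merit is the \textit{computing capacity}, the largest number of function values that can be delivered per use of the network. The central problem of the subject is to determine this number for a given network and function. Cut-set bounds were proposed in \cite{Appu}, corrected in \cite{Huang} and strengthened in \cite{Guang}, but no general characterization has been found.

The broadcast counterpart is the \textit{functional index coding problem} \cite{FICP}, also studied as computation broadcast \cite{SunJafar}. Its optimal rate is known for linear functions with two or three clients \cite{SunJafar,YaoJafar}, and graph-theoretic bounds for nonlinear functions are given in \cite{FICP,Malak}. Gupta and Rajan \cite{GR} extended the equivalence between network coding and index coding \cite{ICRel,ICRel2} to functions. They showed that network computation corresponds to functional index coding with uncoded side information, so that an algorithm for one problem yields codes for the other. This raises the question of whether the optimum of either problem can be found by an algorithm at all.

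Exact questions are known to be undecidable even without functions. Li \cite{Li} proved this for the solvability of network coding problems, and Chen \cite[Th.~9]{Chen} proved it for the question of whether an index coding rate is strictly below a given integer. These theorems do not prevent the optimum from being computed to any desired precision. In \cite{Chen}, for instance, the gap shrinks with the running time of the simulated machine.

Noncomputable capacities have recently been found in channel coding. Wydaeghe \cite{Wyd} constructs a Gaussian relay network with a noncomputable capacity, using the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, and reviews related results for discrete relay and interference channels. There the undecidable problem is written into the channel law. In network computation the links are bit pipes and the sources are independent bits, so only the topology and the demands are available.

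We show that these suffice. Parity demands force parts of a good code to be nearly linear. One nonlinear demand then forces the resulting linear maps nearly to respect the coordinatewise product, and an invertible map that does so is close to a permutation of the coordinates. Code design thereby becomes an optimization over tuples of permutations. Such optimizations were proved undecidable in the refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}.

\subsection{Contributions and Organization}
Throughout, the messages are independent uniform bits, side information is uncoded, and $g$ is an arbitrary fixed non-affine Boolean function, such as the product or the maximum of two bits or the majority of three. The results are as follows.
\begin{enumerate}
\item There are a single-sink network computation problem with a noncomputable capacity and a functional index coding problem with a noncomputable optimal rate (Theorem~\ref{thm_main} in Section~\ref{sec_main}). Every demand is a sum of messages, possibly plus one value of $g$. The zero-error and vanishing-error optima coincide. Hence no computable sequence of converse bounds converges to the capacity of this network.
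\item If only one demand involves $g$ and all others are linear, there is no algorithm that approximates the capacity, or the optimal rate, of every instance to a requested precision (Theorem~\ref{thm_one}).
\item The main step is Theorem~\ref{thm_rank} in Section~\ref{sec_rank}. It converts any problem of minimizing a sum of ranks over permutation and diagonal matrices into a functional index coding problem. The optimal rate over all codes, linear or not, is exactly an integer plus the value of the rank problem.
\item Section~\ref{sec_sink} passes from functional index coding to a network with one sink. Section~\ref{sec_halt} constructs a single rank problem with a noncomputable value.
\end{enumerate}
Section~\ref{sec_model} contains the definitions, and Section~\ref{sec_disc} states what remains open.

\section{Network Model}\label{sec_model}
We write $[n]=\{1,\ldots,n\}$. A block of $n$ independent realizations of a message is a column vector in $\F^n$, and Boolean functions act on blocks coordinatewise. In particular, $ab$ is the coordinatewise product of $a,b\in\F^n$. We identify $a$ with its support, write $|a|$ for its weight, and write $\Delta_a$ for the diagonal matrix with diagonal $a$. Two matrices are \textit{within rank $r$} of each other if their difference has rank at most $r$. For a tuple $u$, the tuple $u_{-i}$ omits the $i$th entry. A real number is \textit{computable} if some algorithm, given $m$, outputs a rational number within $1/m$ of it.

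\subsection{Network Computation}
A problem $\mathcal F$ consists of a finite directed acyclic graph, in which parallel edges are allowed, some source nodes that generate one message each, and one sink $\rho$ that demands a list of Boolean functions of the messages. In an $(n,n')$ code, each source generates a block of $n$ bits, and each edge carries $n'$ bits that are a function of the data available at its tail. The code succeeds if the sink outputs all $n$ values of every demanded function.

The computing capacity $C(\mathcal F)$ is the supremum of $n/n'$ over codes that always succeed \cite{Appu}. The vanishing-error capacity $C_{\rm van}(\mathcal F)$ is the supremum of $\limsup n/n'$ over sequences of codes with $n\to\infty$ and success probability tending to one. Codes can be concatenated, so $C\leqslant C_{\rm van}$.

\subsection{Functional Index Coding}
In a problem $\mathcal I$, a transmitter knows the message vector $Z$. Each client has a \textit{Has-set}, which is a subset of the messages, and a \textit{Want-set} of Boolean functions of $Z$. This is the class considered in \cite{GR}. An $(n,\ell)$ code broadcasts $\ell$ bits for a block of $n$ realizations, and it succeeds if every client decodes correctly. The optimal rate $\beta(\mathcal I)$ is the infimum of $\ell/n$ over codes that always succeed. The vanishing-error rate $\beta_{\rm van}\leqslant\beta$ is defined in the same way as $C_{\rm van}$.

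A set of values of the block $Z$ is \textit{consistent} if, on this set, the Has-value of each client determines its Want-value. Let $\delta_n(\mathcal I)$ be the largest probability of a consistent set. The correctly decoded blocks that share a codeword form a consistent set. An $(n,\ell)$ code therefore succeeds with probability at most $2^\ell\delta_n$, and
\begin{align}\label{eq_conv}
\delta_n=O(2^{-\beta' n})\quad\Longrightarrow\quad \beta'\leqslant\beta_{\rm van}\leqslant\beta .
\end{align}

Fix $g:\F^h\to\F$ of degree $d\geqslant2$. A \textit{$g$-problem with $K$ nonlinear demands} is a problem in which all clients but one want a single message. The remaining client has an empty Has-set. It wants some sums of messages and $K$ functions of the form $Z_0+g(Z_1,\ldots,Z_h)$, each applied to distinct messages.

\subsection{Known Results}
We use the following three facts. A fourth is stated in Section~\ref{sec_halt}.

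\begin{fact}\label{f_pfr}
There is an absolute constant $c$ with the following property. Suppose that $\kappa\geqslant2$ and that a nonempty set $\Gamma\subseteq\F^N$ has at least $|\Gamma|^3/\kappa$ ordered quadruples with sum zero. Then some coset of a subspace of size at most $|\Gamma|$ contains at least $\kappa^{-c}|\Gamma|$ elements of $\Gamma$.
\end{fact}
This is the Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.5]{TV} followed by the polynomial Freiman--Ruzsa theorem \cite[Th.~1.2]{GGMT}.

\begin{fact}[{\cite[Cor.~3.4]{Von}}]\label{f_conc}
Let $f$ be a nonnegative submodular function on $\{0,1\}^n$ that changes by at most $1$ when one coordinate is changed. If $a$ has independent coordinates and $\varepsilon>0$, then $\Pr[f(a)\leqslant(1-\varepsilon)\mathbb Ef(a)]\leqslant\exp(-\varepsilon^2\mathbb Ef(a)/4)$.
\end{fact}

\begin{fact}[\cite{BLR,BCHKS}]\label{f_blr}
Every $f:\F^n\to\F$ differs from some linear function on a fraction of the points that is at most $\Pr[f(a+a')\neq f(a)+f(a')]$, where $a,a'$ are independent and uniform.
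\end{fact}

\section{From Rank Problem to Functional Index Coding Problem}\label{sec_rank}
In this section we construct a $g$-problem whose optimal rate is given by a minimization over permutation and diagonal matrices.

\begin{definition}
A \textit{rank problem} is a list $\Sigma=(E_1,\ldots,E_m)$ of noncommutative polynomials over $\F$. Their symbols are finitely many permutation symbols $P$, the inverse symbols $P^{-1}$, and finitely many diagonal symbols $Q$. An \textit{admissible assignment} of order $n$ replaces these by $n\times n$ permutation matrices, their inverses, and diagonal matrices, respectively. The value $v(\Sigma)$ is the infimum of $\frac1n\sum_i\rk E_i$ over all $n$ and all admissible assignments.
\end{definition}

Order the arguments of $g$ so that the monomial $z_1\cdots z_d$ occurs in $g$. No other monomial of $g$ contains this one. Expanding in $u=(u_1,\ldots,u_d)$ therefore gives functions $g_1,\ldots,g_d$ with
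\begin{align}\label{eq_g}
g\bigl(\zeta+(u,0,\ldots,0)\bigr)=u_1\cdots u_d+\sum_{i=1}^d g_i(\zeta,u_{-i}).
\end{align}

We describe the construction by an acyclic circuit whose wires carry vectors in $\F^n$. Each wire is an input or a gate. A \textit{sum gate} adds earlier wires, a \textit{$g$-gate} applies $g$ to $h$ distinct inputs, and a \textit{free gate} applies an unspecified function to specified earlier wires. This function need not act coordinatewise. Some sum gates are designated as outputs.

For a symbol $T$, a \textit{$T$-box} $T\bx u$ is a free gate with argument $u$. A \textit{product box} $\bx{u_1,\ldots,u_d}$ is a free gate with $d$ arguments. These names record only the intended use, and different boxes may compute unrelated functions.

\begin{definition}\label{def_circ}
Given $\Sigma$ and $K\geqslant1$, the circuit consists of a main part and $K$ checkers.
\begin{enumerate}
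\item The main part has inputs $s=(s_1,\ldots,s_m)$. Its $i$th output is the sum, over the monomials $T_1\cdots T_k$ of $E_i$, of $T_1\bx{\cdots T_k\bx{s_i}\cdots}$. Every occurrence of a box is a new gate, and the monomial $I$ contributes $s_i$.
\item Each checker has its own inputs $x$, $x'$, $p=(p_1,\ldots,p_d)$ and $z=(z_1,\ldots,z_h)$, one $g$-gate $g(z)$, and the following outputs.
\begin{enumerate}[a)]
\item For every symbol $T$, the output $\phi_T(x)+\phi'_T(x')+\phi''_T(x+x')$, with three new free gates.
\item For every permutation symbol $P$ and every diagonal symbol $Q$, the outputs
\begin{align}
&P\bx{P^{-1}\bx{p_1}}+p_1,\label{eq_t1}\\
&P\bx{\,\bx{p_1,\ldots,p_d}\,}+\bx{P\bx{p_1},\ldots,P\bx{p_d}},\label{eq_t2}\\
&Q\bx{\,\bx{p_1,\ldots,p_d}\,}+\bx{p_1,\ldots,p_{d-1},Q\bx{p_d}},\label{eq_t3}
\end{align}
in which every occurrence of a box is a new gate.
\item For every box $T\bx u$ of the main part or of item b) of this checker, the output $T\bx u+\phi_T(x)+\psi(x+u)$, with a new free gate $\psi$.
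\item For every product box of item b) of this checker, the output $\bx{u_1,\ldots,u_d}+g(z)+\sum_{i=1}^d\psi_i(\zeta,u_{-i})$, where $\zeta=z+(u,0,\ldots,0)$ and the $\psi_i$ are new free gates.
\end{enumerate}
\end{enumerate}
\end{definition}

Items a), c) and d) follow the self-testing and self-correction method of \cite{BLR}. The next definition, with one message for each wire, is modelled on \cite{ICRel2} and \cite[Def.~1]{GR}.

\begin{definition}\label{def_fic}
Let $G$ be the number of gates, and let $In(t)$ be the list of arguments of a gate $t$. The problem $\mathcal I(\Sigma,K)$ has a message $Z_t$ for every wire $t$ and the following clients.
\begin{enumerate}
\item For every free gate $t$, a client $R_t$ has $(Z_{t'})_{t'\in In(t)}$ and wants $Z_t$.
\item A client $R_0$ has nothing. It wants $Z_t+\sum_{t'\in In(t)}Z_{t'}$ for every sum gate $t$, $Z_t+g((Z_{t'})_{t'\in In(t)})$ for every $g$-gate $t$, and $Z_t$ for every output $t$.
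\end{enumerate}
This is a $g$-problem with $K$ nonlinear demands, and it does not depend on $n$.
\end{definition}

\begin{theorem}\label{thm_rank}
There is a constant $c_0\geqslant1$, depending only on $\Sigma$ and $g$, such that $\mathcal I(\Sigma,K)$ satisfies
\begin{align*}
\beta\leqslant G+v(\Sigma)\qquad\text{and}\qquad
\delta_n=O\bigl(2^{-(G+\alpha v(\Sigma))n}\bigr),\qquad\text{where }\alpha=\min\{1,K/(2c_0)\}.
\end{align*}
In particular, $\beta=\beta_{\rm van}=G+v(\Sigma)$ if $K\geqslant2c_0$.
\end{theorem}

The proof needs two lemmas. The implied constants in them depend only on $\Sigma$ and $g$.

\begin{lemma}\label{lem_rigid}
Let $L$ be an $n\times n$ matrix over $\F$, let $r\geqslant1$, and let $p_1,\ldots,p_d\in\F^n$ be independent and uniform.
\begin{enumerate}[a)]
\item If $\Pr[L(p_1\cdots p_d)=p_1\cdots p_{d-1}(Lp_d)]\geqslant2^{-r}$, then $L$ is within rank $O(r)$ of a diagonal matrix.
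\item If $\Pr[L(p_1\cdots p_d)=(Lp_1)\cdots(Lp_d)]\geqslant2^{-r}$ and $\rk L\geqslant n-r$, then $L$ is within rank $O(r)$ of a permutation matrix.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $L[b,a]$ for the submatrix with rows $b$ and columns $a$, and put
\begin{align*}
\lambda(a,b)=\rk(L\Delta_a+\Delta_bL)=\rk L[b,a^c]+\rk L[b^c,a].
\end{align*}
Let $\nu(a)=\lambda(a,a)$ in case a), and $\nu(a)=\min_b\lambda(a,b)$ in case b). In both cases $\nu(a+a')\leqslant\nu(a)+\nu(a')$.

\textit{A uniform bound on $\nu$:} Consider the list of $2n$ vectors formed by the unit vectors and the rows of $L$. The unit vectors indexed by $a$ together with the rows indexed by $b$ have rank $|a|+\rk L[b,a^c]$. The remaining vectors have rank $n-|a|+\rk L[b^c,a]$. So $\lambda+n$ is the rank of a sublist plus the rank of its complement. It is therefore submodular in $(a,b)$, and it changes by at most $1$ when one coordinate is changed. Restricting to $b=a$ and minimizing over $b$ both preserve submodularity. Hence Fact~\ref{f_conc} applies to $\nu/2$.

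Let $a=p_1\cdots p_{d-1}$, which has independent coordinates, and let $\mu=\mathbb E\nu(a)$. Given $p_1,\ldots,p_{d-1}$, the equation in the hypothesis says that $p_d$ lies in the kernel of $L\Delta_a+\Delta_bL$. Here $b=a$ in case a), and $b=(Lp_1)\cdots(Lp_{d-1})$ in case b). Thus
\begin{align*}
2^{-r}\leqslant\mathbb E\,2^{-\nu(a)}\leqslant2^{-\mu/2}+\exp(-\mu/32),
\end{align*}
and $\mu=O(r)$. Any fixed vector $y$ equals $(p_1+(p_1+y))\prod_{i=2}^{d-1}(p_i+(p_i+\mathbf 1))$. This is a sum of $2^{d-1}$ products, each distributed as $a$. By subadditivity, $\nu(y)\leqslant R$ for all $y$, where $R=2^{d-1}\mu=O(r)$.

\textit{Case a):} Every submatrix of $L$ with disjoint row and column sets has rank at most $R$. Let $L[I,J]$ be a largest nonsingular one, possibly empty. For distinct $i,j\notin I\cup J$, the matrix $L[I\cup\{i\},J\cup\{j\}]$ is singular, so $L_{ij}=L[i,J]L[I,J]^{-1}L[I,j]$. Hence $L+L[\,\cdot\,,J]L[I,J]^{-1}L[I,\,\cdot\,]$ is diagonal outside the rows and columns in $I\cup J$. It follows that $L$ is within rank $5R$ of a diagonal matrix.

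\textit{Case b):} After a change of rank at most $r$, which increases $R$ by at most $2r$, we may assume that $L$ is invertible. Let $b(a)$ attain the minimum in $\nu(a)$. Then $L\Delta_aL^{-1}$ is within rank $R$ of $\Delta_{b(a)}$. Conjugation preserves sums and products, so for all $a,a'$,
\begin{align*}
|b(a+a')+b(a)+b(a')|\leqslant3R,\qquad |b(aa')+b(a)b(a')|\leqslant3R .
\end{align*}
Fact~\ref{f_blr}, applied to each coordinate of $b$, gives a matrix $\Lambda$ with $\mathbb E|b(a')+\Lambda a'|\leqslant3R$ for uniform $a'$. Averaging the first inequality over $a'$ gives $|b(a)+\Lambda a|\leqslant9R$ for every $a$. Consequently, for all $a,a'$,
\begin{align*}
\lambda(a,\Lambda a)\leqslant10R,\qquad|\Lambda(aa')+(\Lambda a)(\Lambda a')|\leqslant30R .
\end{align*}

A row of $\Lambda$ with at least two ones contributes a nonzero bilinear form to the second expression, and such a form equals $1$ with probability at least $1/4$. So there are at most $120R$ such rows. If $\Lambda a=0$, then $|a|=\lambda(a,0)\leqslant10R$. A subspace of dimension $k$ contains a vector of weight at least $k$, so $\rk\Lambda\geqslant n-10R$. Thus at least $n-130R$ rows of $\Lambda$ are distinct unit vectors.

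Let $\Pi$ be a permutation matrix that shares these rows with $\Lambda$. Since $\Delta_{\Pi a}=\Pi\Delta_a\Pi^{-1}$,
\begin{align*}
\rk(\Pi^{-1}L\Delta_a+\Delta_a\Pi^{-1}L)=\lambda(a,\Pi a)\leqslant140R\qquad\text{for all }a .
\end{align*}
By the argument for case a), $\Pi^{-1}L$ is within rank $700R$ of a diagonal matrix. That matrix has at most $700R$ zeros on its diagonal, because $\Pi^{-1}L$ is invertible. Hence $L$ is within rank $1400R$ of $\Pi$.
\end{IEEEproof}

\begin{lemma}\label{lem_check}
There is a constant $c_0\geqslant 1$ with the following property. Fix $n$, functions for all free gates, a prescribed value for every output, one checker, and $r\geqslant1$. Let $S$ be the set of those $s$ for which the main outputs have their prescribed values and all outputs of the checker have theirs with probability at least $2^{-r}$ over its uniform inputs. Then $|S|/2^{mn}\leqslant2^{-v(\Sigma)n+c_0r}$.
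\end{lemma}
\begin{IEEEproof}
Assume that $S\neq\emptyset$. Draw $s$ uniformly from $S$, and draw the inputs of the checker uniformly and independently. The event $\mathcal G$ that all outputs of the checker have their prescribed values has probability at least $2^{-r}$.

\textit{Finding linear maps:} Put $\phi=(\phi_T)_T$, and define $\phi'$ and $\phi''$ likewise. The set $\mathcal X=\{x:\Pr[\mathcal G\mid x]\geqslant2^{-r-1}\}$ has at least $2^{n-r-1}$ elements. Let $\Gamma$ be the graph of $\phi$ on $\mathcal X$, and let $\Gamma'$ be the graph of $\phi'$. By item a), at least $2^{2n-2r-2}$ pairs in $\Gamma\times\Gamma'$ have their sum in a fixed translate of the graph of $\phi''$, which has $2^n$ elements.

Let $N(y)$ and $N'(y)$ count the ordered representations of $y$ as a sum of two elements of $\Gamma$ and of $\Gamma'$, respectively. The Cauchy--Schwarz inequality gives $\sum_yN(y)N'(y)\geqslant2^{3n-4r-4}$. Since $\sum_yN'(y)^2\leqslant2^{3n}$, a second application gives $\sum_yN(y)^2\geqslant2^{3n-8r-8}$.

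By Fact~\ref{f_pfr}, a coset of a subspace $\mathcal U$ with $|\mathcal U|\leqslant2^n$ contains $2^{n-O(r)}$ points of $\Gamma$. These points have distinct first components. So the projection of $\mathcal U$ to the first component has an image of size $2^{n-O(r)}$ and a kernel of size $2^{O(r)}$. Choose a linear map $L=(L_T)_T$ with $(x,Lx)\in\mathcal U$ for all $x$ in the image. Then $\phi(x)+Lx$ takes $2^{O(r)}$ values on the points of $\Gamma$ in the coset. Hence there is a set $\mathcal X'\subseteq\mathcal X$ of size $2^{n-O(r)}$ on which $\phi_T(x)=L_Tx+\text{const}$ for every $T$. The event $\mathcal G'=\mathcal G\cap\{x\in\mathcal X'\}$ has probability $\varepsilon\geqslant2^{-O(r)}$.

\textit{Identifying the boxes:} The set $\Omega_0=\{(s,p):\Pr[\mathcal G'\mid s,p]\geqslant\varepsilon/2\}$ has probability at least $\varepsilon/2$. The arguments and values of the boxes of the main part and of this checker are functions of $(s,p)$. On $\mathcal G'$, items c) and d) and \eqref{eq_g} give
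\begin{align*}
T\bx u&=L_Tu+\psi(\xi)+L_T\xi+\text{const},\qquad\text{where }\xi=x+u,\\
\bx{u_1,\ldots,u_d}&=u_1\cdots u_d+\sum_i(\psi_i+g_i)(\zeta,u_{-i})+\text{const}.
\end{align*}
For each box, its variable $\xi$ or $\zeta$ is uniform given $(s,p)$. So for every $(s,p)\in\Omega_0$, the equation of that box holds for at least a fraction $\varepsilon/2$ of the values of this variable.

Now draw a value of $\xi$ or $\zeta$ independently for each of the $B=O(1)$ boxes. By averaging, some choice makes all the equations hold on a set $\Omega\subseteq\Omega_0$ of probability at least $(\varepsilon/2)^{B+1}\geqslant2^{-O(r)}$. On $\Omega$ we have
\begin{align}\label{eq_boxes}
T\bx u=L_Tu+\text{const},\qquad\bx{u_1,\ldots,u_d}=u_1\cdots u_d+\sum_i\theta_i(u_{-i}),
\end{align}
where the constants and the functions $\theta_i$ depend on the box. The main outputs and the outputs \eqref{eq_t1}--\eqref{eq_t3} depend only on $(s,p)$, so they have their prescribed values throughout $\Omega$.

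The projection of $\Omega$ to $s$ has at least $2^{-O(r)}|S|$ elements. By \eqref{eq_boxes}, every $E_i(L)s_i$ is constant on it. Therefore
\begin{align}\label{eq_S}
|S|/2^{mn}\leqslant2^{-\sum_i\rk E_i(L)+O(r)} .
\end{align}

\textit{Finding an admissible assignment:} The projection $\Omega_1$ of $\Omega$ to $p$ has density $\varepsilon_1\geqslant2^{-O(r)}$. By \eqref{eq_t1} and \eqref{eq_boxes}, $(L_PL_{P^{-1}}+I)p_1$ is constant on $\Omega_1$, so $\rk(L_PL_{P^{-1}}+I)=O(r)$. Let $\Phi$ be either of the multilinear maps
\begin{align*}
L_P(p_1\cdots p_d)+(L_Pp_1)\cdots(L_Pp_d),\qquad L_Q(p_1\cdots p_d)+p_1\cdots p_{d-1}(L_Qp_d).
\end{align*}
Substituting \eqref{eq_boxes} into \eqref{eq_t2} or \eqref{eq_t3} shows that, on $\Omega_1$, the map $\Phi$ is a sum of functions each of which omits some $p_i$.

Draw $p^0,p^1$ independently and uniformly. By $d$ applications of the Cauchy--Schwarz inequality, all $2^d$ tuples $(p_1^{j_1},\ldots,p_d^{j_d})$, $j\in\{0,1\}^d$, lie in $\Omega_1$ with probability at least $\varepsilon_1^{2^d}$. Summing over these tuples cancels every function that omits a variable and leaves $\Phi(p^0+p^1)=0$. Hence $\Pr[\Phi(p)=0]\geqslant2^{-O(r)}$ for uniform $p$.

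By Lemma~\ref{lem_rigid}, each $L_Q$ is within rank $O(r)$ of a diagonal matrix, and each $L_P$ is within rank $O(r)$ of a permutation matrix. Then $L_{P^{-1}}$ is within rank $O(r)$ of the inverse of that permutation matrix. Passing to this admissible assignment changes each $E_i(L)$ by rank $O(r)$. So $\sum_i\rk E_i(L)\geqslant v(\Sigma)n-O(r)$, and \eqref{eq_S} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_rank}]
Write $v=v(\Sigma)$.

\textit{Converting an admissible assignment into a code:} Let the $T$-boxes, their gates $\psi$, and $\phi_T,\phi'_T,\phi''_T$ multiply by the matrix assigned to $T$. Let the product boxes compute products, and let $\psi_i=g_i$. All checker outputs are then identically zero, and the $i$th main output is $E_is_i$.

Feed the input messages to the circuit, and let $F_t$ be the value of wire $t$. Put $M_t=Z_t+F_t$, which is zero for inputs. The transmitter broadcasts $M_t$ for every gate $t$. It also broadcasts each $E_is_i$, using $\rk E_i$ bits. The length is $Gn+\sum_i\rk E_i$.

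The client $R_t$ finds $F_{t'}=M_{t'}+Z_{t'}$ for $t'\in In(t)$, evaluates $F_t$, and obtains $Z_t=M_t+F_t$. The demand of $R_0$ equals $M_t+\sum_{t'\in In(t)}M_{t'}$ for a sum gate and $M_t$ for a $g$-gate. For an output it equals $M_t+F_t$, where $F_t$ is either zero or broadcast. Hence $\beta\leqslant G+v$.

\textit{Converting a consistent set into a circuit:} Let $\mathcal A$ be a nonempty consistent set. Every demand of $R_0$ is constant on $\mathcal A$. Define vectors $c_t$ recursively. Put $c_t=0$ for inputs and free gates. For a $g$-gate, let $c_t$ be the value of its demand on $\mathcal A$. For a sum gate, let $c_t$ be the value of $Z_t+\sum_{t'\in In(t)}(Z_{t'}+c_{t'})$ on $\mathcal A$.

On $\mathcal A$, the vectors $Z_t+c_t$ satisfy the equations of all sum gates and $g$-gates, and they are constant at the outputs. At a free gate $t$, consistency for $R_t$ makes $Z_t+c_t$ a function of the corresponding vectors at its arguments. Extend these functions arbitrarily. An element of $\mathcal A$ is then determined by its input messages. So $\mathcal A$ has probability at most $2^{-Gn}q$, where $q$ is the probability that uniform inputs give all outputs their constant values.

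\textit{Bounding $q$:} Given $s$, the checkers pass independently. For each $s$ that contributes to $q$, let $r\geqslant1$ be the least integer such that some checker passes with probability at least $2^{-r}$. All $K$ checkers then pass with probability at most $2^{-K(r-1)}$. By Lemma~\ref{lem_check}, the values of $s$ with a given $r$ have density at most
\begin{align*}
K\min\{1,2^{-vn+c_0r}\}\leqslant K2^{\alpha(-vn+c_0r)}\leqslant K2^{-\alpha vn+Kr/2}.
\end{align*}
Therefore $q\leqslant K2^K2^{-\alpha vn}\sum_{r\geqslant1}2^{-Kr/2}=O(2^{-\alpha vn})$. This proves the bound on $\delta_n$. The last assertion of the theorem follows from \eqref{eq_conv}.
\end{IEEEproof}

\begin{example}
Let $\Sigma=(QPQ,\,Q+I)$. If $Q=\Delta_a$, then $\rk QPQ\geqslant\max\{0,2|a|-n\}$ and $\rk(Q+I)=n-|a|$, so the ranks sum to at least $n/2$. Equality holds when $n=2$, $|a|=1$ and $P$ exchanges the two coordinates. For large $K$ the optimal rate is therefore $G+\frac12$. It is attained by coding over pairs of realizations. \hfill$\square$
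\end{example}

\section{From Functional Index Coding Problem to Single-Sink Network Computation Problem}\label{sec_sink}
The network of \cite[Def.~2]{GR} has one sink for each client. We join these sinks into one by means of two kinds of additional messages. The masks $U_j$ preserve the decoding constraint of each client. The fillers $V_j$ allow spare capacity on any edge into the sink to be used, which makes the resulting formula exact.

\begin{definition}\label{def_net}
Let $\mathcal I$ be a functional index coding problem. Split its clients so that each wants one function, which changes neither $\beta$ nor $\delta_n$. Denote the resulting clients by $(H_j,w_j)$, $j\in[J]$. The problem $\mathcal{F_I}$ is defined as follows.
\begin{enumerate}
\item There is a source for each message of $\mathcal I$ and for each of the new messages $U_j,V_j$, $j\in[J]$. The other nodes are $v_B$, $v'_B$, $t_1,\ldots,t_J$ and $\rho$.
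\item Each message of $\mathcal I$ has an edge to $v_B$, and an edge to $t_j$ if it belongs to $H_j$. Each $U_j$ has an edge to $t_j$. Each $V_i$ has an edge to $v_B$ and to every $t_j$.
\item There are $J$ parallel edges from $v_B$ to $v'_B$, and $J$ from $v'_B$ to each of $t_1,\ldots,t_J,\rho$. Each $t_j$ has one edge to $\rho$.
\item The sink demands $U_j+w_j(Z)$ and $V_j$ for all $j\in[J]$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop_net}
If $\beta'\geqslant0$ and $\delta_n(\mathcal I)=O(2^{-\beta'n})$, then
\begin{align*}
\frac{2J}{2J+\beta(\mathcal I)}\leqslant C(\mathcal{F_I})\leqslant C_{\rm van}(\mathcal{F_I})\leqslant\frac{2J}{2J+\beta'} .
\end{align*}
\end{proposition}
\begin{IEEEproof}
\textit{Converting an index code into a network code:} Take a zero-error $(n,\ell)$ code. We may assume that $\ell\leqslant Jn$, since the demands themselves can be broadcast. After concatenation we may also assume that $2J$ divides $\ell$. Let $n'=n+\ell/(2J)$. The node $v_B$ sends the codeword, $v'_B$ forwards what it receives, and $t_j$ decodes $w_j(Z)$ and sends $U_j+w_j(Z)$. This leaves $(Jn'-\ell)+J(n'-n)=Jn$ unused bits on the way to the sink, and they carry $V$. The rate is $2J/(2J+\ell/n)$.

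\textit{Converting a network code into a consistent set:} Consider an $(n,n')$ code with success probability $\eta>0$. Let $M$ be the data sent from $v_B$ to $v'_B$, and let $y_j$ be the data sent by $t_j$. The transcript $(M,y_1,\ldots,y_J)$ takes at most $2^{2Jn'}$ values and determines the output of the sink. Moreover, $M$ is a function of $(Z,V)$, and $y_j$ is a function of $(M,H_j(Z),V,U_j)$.

Given $(M,H_j(Z),V)$, partition the values of $U_j$ into classes according to $y_j$. If all other messages are fixed, the members of a class give the same transcript and different demanded values. So at most one of them leads to success. Hence the probability of success with $U_j$ in a class of size greater than $2J/\eta$ is at most $\eta/(2J)$. With probability at least $\eta/2$, the code therefore succeeds and all $J$ classes have size at most $2J/\eta$.

Within this event, fix the transcript and the lexicographic position of each $U_j$ in its class. Some choice leaves a set $\mathcal A'$ of probability at least $\frac\eta2(\frac\eta{2J})^J2^{-2Jn'}$. On $\mathcal A'$, the values of $V$ and of $U_j+w_j(Z)$ are constant, so $Z$ determines $(U,V)$. Also, $H_j(Z)$ determines the class of $U_j$, hence $U_j$, and hence $w_j(Z)$. The projection of $\mathcal A'$ to $Z$ is thus consistent, and $\mathcal A'$ has probability at most $2^{-2Jn}\delta_n$. We obtain
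\begin{align*}
\eta^{J+1}\leqslant2(2J)^J\,2^{2J(n'-n)}\,\delta_n .
\end{align*}
If $\eta$ is bounded away from zero, then $2J(n'-n)\geqslant\beta'n-O(1)$. This gives the upper bound.
\end{IEEEproof}

\begin{remark}\label{rem_bool}
For zero error, the $2J$ demands $f_1,\ldots,f_{2J}$ can be replaced by one Boolean function. Add sources $S_1,\ldots,S_{2J}$, each with one edge to $\rho$, and demand $\sum_iS_if_i$. The code above still works, because $n'\geqslant n$. Conversely, the data on the old edges do not depend on the new messages. So the sink can recover $f_i$ by running its decoder as if $S_i$ were the all-one block and the other new messages were zero. The bounds on $C$ are therefore unchanged.
\end{remark}

\section{From Halting Problem to Rank Problem}\label{sec_halt}
It remains to find rank problems whose values cannot be computed.

\begin{definition}
A \textit{structure} is a nonempty finite set $\Omega$ with finitely many named permutations and subsets. An \textit{atomic statement} about $\omega\in\Omega$ has the form $w\omega=\omega$ or $w\omega\in A$, where $w$ is a word in the permutations and their inverses and $A$ is one of the subsets. A \textit{local cost} assigns to $\omega$ a nonnegative integer determined by a fixed finite list of atomic statements. Its \textit{value} is the infimum, over all structures with these names, of the average cost of a point.
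\end{definition}

\begin{fact}[{\cite[Cor.~7.5]{BCLV}, \cite[Th.~1.1]{BCV}}]\label{f_al}
From a Turing machine one can compute a local cost, involving no subsets, whose value is zero if and only if the machine halts.
\end{fact}

The cited results produce a subgroup test whose sofic value is $1$ if the machine halts and is less than $1$ otherwise. Such a test draws one of finitely many challenges with rational probabilities, and each challenge checks which of finitely many words fix $\omega$. Its rejection probability, multiplied by a common denominator, is the local cost in Fact~\ref{f_al}.

\begin{proposition}\label{prop_cost}
From a local cost one can compute a rank problem with the same value.
\end{proposition}
\begin{IEEEproof}
Take a permutation symbol for each permutation and a diagonal symbol $Q_A$ for each subset. Let $P_w$ be the monomial that represents a word $w$. The statement $w\omega\in A$ is indicated by the diagonal matrix $P_w^{-1}Q_AP_w$. For each statement $w\omega=\omega$, introduce diagonal symbols $F,C_1,C_2,C_3$, use $F$ as the indicator of the statement, and form the \textit{checks}
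\begin{align*}
(P_w+I)F,\qquad F+C_1+C_2+C_3+I,\qquad C_jP_wC_j\quad(j=1,2,3).
\end{align*}
Let $b\geqslant1$ bound the cost of a point. For each $t\in[b]$, write the condition that the cost is at least $t$ as a polynomial in the indicators. The rank problem consists of these $b$ polynomials and $2b$ copies of every check. The ranks of the first $b$ polynomials sum to the total cost as computed from the indicators.

Given a structure, let $F$ indicate the fixed points of $w$, and let $C_1,C_2,C_3$ properly colour the other cycles of $w$. All checks vanish, and the ranks sum to the total cost.

Conversely, take any admissible assignment. Each point of $F$ that is moved by $w$ gives a column $\mathbf e_\omega+\mathbf e_{w\omega}$ of the first check. These columns are edges of disjoint cycles of length at least two, so their rank is at least half their number. Each fixed point outside $F$ gives a nonzero diagonal entry in one of the other checks, and the rank of each of those is its number of nonzero entries. So the number of points with a wrong indicator is at most twice the sum of the ranks of the checks. Each such point affects the computed cost by at most $b$. The sum of all ranks is therefore at least the true total cost.
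\end{IEEEproof}

Fact~\ref{f_al} concerns a family of local costs. We now run the whole family inside a single one, giving the $e$th member a share $2^{-e}$ of the weight. A geometric allocation of this kind is used for real subspaces in \cite{Wyd}.

\begin{theorem}\label{thm_cost}
There is a local cost whose value is not computable.
\end{theorem}
\begin{IEEEproof}
\textit{Step 1: Programs.} A \textit{register} on a finite set $\Omega$ is a pair $(\sigma,A)$ of a permutation and a subset. Consider five \textit{assertions} about three registers at a point $\omega$:
\begin{enumerate}[(i)]
\item $\sigma_1\omega=\sigma_2\omega$, and $\omega\in A_1\Leftrightarrow\omega\in A_2$;
\item $\sigma_1\sigma_2\omega=\sigma_3\omega$;
\item $\omega\in A_1\Leftrightarrow\sigma_1\omega=\omega$;
\item $\omega\in A_3\Leftrightarrow\omega\notin A_1\cap A_2$;
\item $\omega\in A_1$.
\end{enumerate}
A \textit{program} is a finite list of assertions about triples of distinct registers. It is \textit{nearly satisfiable} if, for every $\eta>0$, some registers on a nonempty set $\Omega$ violate it at no more than $\eta|\Omega|$ points.

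Assertion (i) copies registers. Assertion (ii) expresses the identity (as $\sigma\sigma=\sigma$), inverses and words. Assertion (iii) records fixed points, and (iv) and (v) impose any Boolean condition through NAND gates. A violation affects a bounded number of points in this evaluation, because the maps are permutations. By Fact~\ref{f_al}, we can thus compute from a Turing machine a program that is nearly satisfiable if and only if the machine halts.

We encode programs as strings over eight letters, namely the five assertions and three \textit{moves}. The moves rearrange a row of $k$ registers by $(1\;2)$, by $(1\;2)(3\;4)\cdots$ and by $(2\;3)(4\;5)\cdots$, with unpaired positions left fixed. A string $u$ of length $k\geqslant3$ is run on a row of $k$ registers. Its letters are read in order, and each assertion is imposed on the registers that are then in the first three positions.

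Conjugating the first move alternately by the third and the second gives $(1\;3),(2\;4),(3\;5),\ldots$, by words that do not depend on $k$. Hence every program is, apart from unused registers, the program of a string that we can compute. List the strings of length at least three as $u^0,u^1,\ldots$, by length and then lexicographically. The length of $u^e$ is at most $e+3$.

\textit{Step 2: Labelled structures.} For the moment we allow labels of unbounded length. A \textit{labelled structure} is a finite set of vertices with a subset $A$, six partial injections $\nx_0,\nx_1,\st,\rt,\dn,\sigma$, and a nonempty string over a fixed finite alphabet at each vertex. The labels that matter are the strings $u=u^e$ and the \textit{cells} $(u,i,j)$, where $i,j\in[k]$ and $k$ is the length of $u$. A cell is written as $u$ with a mark of one kind at position $i$ and a mark of another kind at position $j$. A vertex pays $1$ for each of the following rules that it violates, so it pays at most $2$.
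\begin{enumerate}
\item At a vertex labelled $u^e$, at least one of $\nx_0,\nx_1$ leads to a vertex labelled $u^{e+1}$.
\item At a vertex labelled $u$, the map $\st$ leads to a vertex labelled $(u,1,1)$.
\item At a vertex $y$ labelled $(u,i,j)$, all of the following hold.
\begin{itemize}
\item The map $\sigma$ leads to the same cell. The maps $\rt^{\pm1}$ and $\dn^{\pm1}$ lead to $(u,i,j\pm1)$ and $(u,i\pm1,j)$ whenever these cells exist.
\item If $i,j<k$, then $\rt$ and $\dn$ commute at $y$.
\item If $i<k$, let the letter $u_i$ carry position $j$ to $j'$, with $j'=j$ for an assertion, and put $t=\rt^{j'-j}\dn$. Then $\sigma ty=t\sigma y$, and $y\in A\Leftrightarrow ty\in A$.
\item If $j=1$ and $u_i$ is an assertion, it holds at $y$ for the registers $(\rt^{-l}\sigma\,\rt^{l},\rt^{-l}A)$, $l=0,1,2$.
\end{itemize}
Every step taken in these conditions must be defined and must arrive in the expected cell.
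\end{enumerate}

A \textit{$u$-branch} is a labelled structure whose only labels are $u$ and its cells, with $N\geqslant1$ vertices labelled $u$. Its cost counts only rules 2 and 3. Let $\gamma_e$ be the infimum of $\text{cost}/N$ over $u^e$-branches. A branch with empty cells shows that $\gamma_e\leqslant1$.

In this infimum we may assume that the cost is at most $N$ and that cell $(u,1,1)$ has at most $N$ vertices. If that cell has more, add vertices labelled $u$ and make $\st$ a bijection onto it. By injectivity, the sizes of any two cells differ by at most the number of violations of rule 3. So for these \textit{reduced} branches,
\begin{align}\label{eq_cells}
N-\text{cost}\leqslant\text{size of each cell}\leqslant N+\text{cost}\leqslant2N .
\end{align}

We claim that $\gamma_e=0$ if and only if the program of $u=u^e$ is nearly satisfiable. Given registers on $\Omega$, use one copy of $\Omega$ for each label, and let $\st,\rt,\dn$ identify the copies. Give cell $(u,i,j)$ the register that is in position $j$ just before $u_i$ is read. Only violated assertions incur a cost.

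Conversely, take a reduced branch of cost at most $\eta N$. The implied constants in this paragraph depend on $u$. By \eqref{eq_cells}, we can add or delete $O(\eta N)$ vertices and redefine the maps at $O(\eta N)$ vertices so that all cells have size $N$ and $\rt,\dn,\sigma$ are bijections between the appropriate cells. There are then $O(\eta N)$ violations. Identify cell $(u,1,1)$ with cell $(u,i,j)$ through $\dn^{i-1}\rt^{j-1}$. Now $\dn$ is the identity, and by commutation so is $\rt$, outside $O(\eta N)$ points. Outside $O(\eta N)$ points, row $i$ is therefore row $1$ rearranged by the first $i-1$ letters. So the registers of row $1$ violate the program at $O(\eta N)$ points. This proves the claim.

Put $\gamma=\sum_e2^{-e}\gamma_e\leqslant2$. Enumerating branches approximates each $\gamma_e$ from above, uniformly in $e$. If $\gamma$ were computable, then $2^{-e}\gamma_e=\gamma-\sum_{f\neq e}2^{-f}\gamma_f$ could also be approximated from below. We could then enumerate the $e$ with $\gamma_e>0$, and hence the machines that do not halt. So $\gamma$ is not computable.

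\textit{Step 3: The cost per root.} Call the vertices labelled $u^0$ \textit{roots}. In any labelled structure, let $N_e$ vertices be labelled $u^e$, and let $b_e$ of them violate rule 1. Then $N_e-b_e\leqslant2N_{e+1}$, so $N_e\geqslant2^{-e}N_0-\sum_{f<e}2^{f-e}b_f$. Rules 2 and 3 for $u^e$ are unaffected by deleting the vertices with other strings. Hence the total cost is at least
\begin{align}\label{eq_low}
\sum_e(\gamma_eN_e+b_e)\geqslant\gamma N_0+\sum_fb_f\Bigl(1-\sum_{e>f}2^{f-e}\Bigr)=\gamma N_0 .
\end{align}

Fix an integer $M\geqslant\sum_e2^{-e}(2(e+3)^2+1)(e+3)$. Given $\eta>0$, choose $e_1$ with $2^{-e_1}\leqslant\eta/2$. For each $e\leqslant e_1$, take a reduced branch with $\text{cost}/N\leqslant\gamma_e+\eta/4$. Take disjoint copies of these branches so that $N_e=2^{-e}N_0$, and join consecutive levels by $\nx_0$ and $\nx_1$. Rule 1 fails only at level $e_1$. By \eqref{eq_cells}, this structure satisfies
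\begin{align}\label{eq_up}
\text{cost}\leqslant(\gamma+\eta)N_0,\qquad\text{total length of all labels}\leqslant MN_0 .
\end{align}

\textit{Step 4: Removing the labels.} The cost of a vertex $y$ depends only on the vertices $wy$, where $w$ runs over a fixed finite set of words in the six maps and their inverses. It depends on which of them are defined, equal or in $A$, and on finitely many properties of their labels. These properties are the form of a label, equality up to a bounded shift of the marks, succession in the list $(u^e)$, the letter under a mark, and the parity or closeness to an end of the position of a mark.

All of them can be decided by one finite automaton. It reads the $t$th letters of these labels together for $t=1,\ldots,k+2$, where $k$ is the length of the label of $y$ and missing letters are read as blanks. Its initial state records which vertices $wy$ are defined, equal or in $A$. Its final state determines the cost of $y$.

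Now consider structures on a set $\Omega$ with a permutation $\tau$, the six maps, and further partial injections $\su$ and $\lk_w$. Each partial injection is encoded by a permutation and a subset, its domain. Other subsets encode $A$, a set of heads, a letter at each point, and at each point either a state of the automaton or the symbol \textit{idle}.

Every such structure defines a labelled structure. Its vertices are the heads with no predecessor under $\su$, and its maps are the restrictions of the six maps to pairs of vertices. The label of $y$ is read along the path $y,\su\,y,\su^2y,\ldots$. By injectivity these paths are finite and disjoint.

At the $t$th point of the path of $y$, we intend $\lk_w$ to lead to the $t$th point of the path of $wy$, and to be undefined if there is none. We intend the state there to be that of the automaton after $t$ steps. For $t=1$ this is a local condition at $y$. For $t>1$ it follows inductively from two local conditions: the transition rule of the automaton, and $\lk_w(\su\,\omega)=\su(\lk_w\omega)$, with both sides defined or both undefined. Impose the following charges.
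\begin{itemize}
\item A vertex, or the successor of a non-idle point, pays $2$ if it is idle or its local conditions fail.
\item A non-idle point $\omega$ with no successor pays the cost obtained by running the automaton two more steps, on the letters at $\su(\lk_w\omega)$ and $\su^2(\lk_w\omega)$.
\item A point $\omega$ pays $1$ if none of $\omega,\tau\omega,\ldots,\tau^{M-1}\omega$ is a root.
\end{itemize}
The sum of these charges is a local cost. The first two charges on a path total at least the cost of its vertex, since either some point pays $2$ or the automaton runs correctly. By \eqref{eq_low} and $\gamma\leqslant M$, the total charge is at least
\begin{align*}
\gamma N_0+\max\{0,|\Omega|-MN_0\}\geqslant\gamma|\Omega|/M .
\end{align*}

Conversely, write the structure in \eqref{eq_up} on $MN_0$ points in the intended way, leaving the spare points idle. Let $\tau$ consist of cycles of length $M$ with one root in each. The total charge is at most $(\gamma+\eta)N_0$. The value of the local cost is therefore $\gamma/M$, which is not computable.
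\end{IEEEproof}

\section{Noncomputability of Capacity and Optimal Rate}\label{sec_main}

\begin{theorem}\label{thm_main}
Let $g$ be any non-affine Boolean function.
\begin{enumerate}[a)]
\item There is a $g$-problem for which $\beta=\beta_{\rm van}$ is a noncomputable real number.
\item There is a single-sink network computation problem for which $C=C_{\rm van}$ is a noncomputable real number. Each of its demands is a sum of messages, or such a sum plus one value of $g$.
\item There is a single-sink problem whose only demand is one Boolean function of degree three and for which the zero-error capacity $C$ is noncomputable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm_cost} and Proposition~\ref{prop_cost} give a rank problem $\Sigma$ whose value $v$ is not computable. Let $\mathcal I=\mathcal I(\Sigma,K)$ with $K\geqslant2c_0$. Theorem~\ref{thm_rank} and Proposition~\ref{prop_net} give
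\begin{align*}
\beta(\mathcal I)=\beta_{\rm van}(\mathcal I)=G+v,\qquad C(\mathcal{F_I})=C_{\rm van}(\mathcal{F_I})=\frac{2J}{2J+G+v}.
\end{align*}
Since $G$ and $J$ are positive integers, a) and b) follow. For c), take $g(z_1,z_2)=z_1z_2$ and apply Remark~\ref{rem_bool}.
\end{IEEEproof}

\begin{corollary}
For the networks of Theorem~\ref{thm_main}, no computable sequence of rational upper bounds on $C$ has infimum $C$. The least block length at which a zero-error code has rate at least $C-1/m$ is not bounded by any computable function of $m$.
\end{corollary}
\begin{IEEEproof}
Enumerating codes approximates $C$ from below. Such a sequence, or such a bound, would tell us when to stop, and $C$ would be computable.
\end{IEEEproof}

\begin{theorem}\label{thm_one}
Let $g$ be any non-affine Boolean function. No algorithm, given $m$ and a $g$-problem with one nonlinear demand, always outputs a rational number within $1/m$ of $\beta$. The same holds for $\beta_{\rm van}$. It also holds for $C$ and $C_{\rm van}$ on single-sink problems in which one demand is a sum of messages plus a value of $g$ and all other demands are linear.
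\end{theorem}
\begin{IEEEproof}
Given a Turing machine, use Fact~\ref{f_al} and Proposition~\ref{prop_cost} to compute a rank problem $\Sigma$ whose value is zero exactly when the machine halts. Then compute $\mathcal I=\mathcal I(\Sigma,1)$, $\mathcal{F_I}$, $G$ and $J$. This does not require knowledge of $c_0$.

Apply Theorem~\ref{thm_rank}, \eqref{eq_conv} and Proposition~\ref{prop_net}. If the machine halts, both rates equal $G$ and both capacities equal $2J/(2J+G)$. Otherwise both rates are strictly larger and both capacities are strictly smaller. An approximation algorithm, run with $m=1,2,\ldots$, would eventually detect a strict inequality. It would thus enumerate the machines that do not halt, which is impossible.
\end{IEEEproof}

\section{Discussion}\label{sec_disc}
We have shown that the computing capacity of a noiseless single-sink network with independent binary sources can be a noncomputable number, and that the same is true of the optimal rate of functional index coding with uncoded side information. Neither problem therefore has a general solution by a formula that can be evaluated to arbitrary precision. Likewise, no effective hierarchy of cut-set bounds, graph-theoretic bounds or information inequalities converges to the optimum of every instance. The instances in Theorem~\ref{thm_main} are finite but large, and we have not estimated their size. They use $g$ several times. For a single use of $g$ we have proved only that no uniform approximation algorithm exists.

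Our argument needs a nonlinear demand, because this is what distinguishes the coordinates of a block from any other basis. It does not decide whether the optimum can be approximated when all demands are linear, or for conventional network and index coding. Theorem~\ref{thm_one} shows that an algorithm for linear demands, if one exists, cannot be extended to allow even one product of two bits. It also remains open whether the capacity can be noncomputable when the sink demands a standard function of all the messages, such as their arithmetic sum or their maximum.

\end{document}
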